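# The joint cost of gradient and curvature tolerances in unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the two approximate second-order optimality conditions can be harder to satisfy together than separately. For deterministic methods, any fixed dimension $n\ge3$ and tolerances $\epsilon_H\le\epsilon_g$, we determine the worst-case number of evaluations up to an arbitrarily small power of $\epsilon_H$. In dimensions three to six, a product of powers of the two tolerances is unavoidable. If both tolerances equal $\epsilon$, the cost there is $\epsilon^{-(n+2)/3}$, while the curvature condition alone costs $\epsilon^{-(n-1)/2}$ and the gradient condition alone at most $\epsilon^{-3/2}$. It also follows that the exponent 3 of cubic regularization and trust-region methods is optimal exactly when $n\ge7$.

**Keywords:** evaluation complexity, nonconvex optimization, second-order optimality, fixed dimension.

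## 1. Introduction

Consider the problem of minimizing a smooth function $f:\mathbb R^n\to\mathbb R$, with the termination rule

$$|\nabla f(x)|\le\epsilon_g\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_H. \tag{1.1}$$

Cubic regularization achieves (1.1) in $O(\max[\epsilon_g^{-3/2},\epsilon_H^{-3}])$ evaluations [7,16]. Cartis, Gould and Toint [7] proved the bound $O(\max[\epsilon_g^{-2}\epsilon_H^{-1},\epsilon_H^{-3}])$ for the trust-region method. When $\epsilon_H\le\epsilon_g$, both bounds reduce to $O(\epsilon_H^{-3})$, and these authors showed that the exponent is sharp for both methods. Their examples have one variable and do not involve $\epsilon_g$. The mixed term in the trust-region bound was later removed by modifying the algorithm [10,11].

All this suggests that any interaction between the tolerances is a defect of a method or of its analysis. We therefore ask: *can the two conditions in (1.1) be more expensive together than separately, even for the best algorithm?*

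They can. For $\epsilon_g=\epsilon_H=\epsilon$, the optimal deterministic exponents of $1/\epsilon$ are as follows. The last two rows are proved here.

| $n$ | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|
| gradient alone, at most | 3/2 | 3/2 | 3/2 | 3/2 | 3/2 |
| curvature alone | 1 | 3/2 | 2 | 5/2 | 3 |
| both | 5/3 | 2 | 7/3 | 8/3 | 3 |

The known lower bounds of order $\epsilon_H^{-3}$ for general classes of methods [1,8], like the first-order bounds of [6], let the dimension grow with the accuracy. Sharp results in fixed dimension concern first-order points. They start with Vavasis [22], Bubeck and Mikulincer [4] and Hollender and Zampetakis [12]. Recent advances are due to Ou, Paudice and Wang [17] and, for box constraints and Lipschitz Hessians, to Sun and Bao [20]. The construction of Kontogiannis et al. [13] gives a lower bound of order $\epsilon_g^{-1}$ for (1.1) in the plane. First-order lower bounds cannot give an exponent above $3/2$ in our setting, and we know of no earlier lower bound for all deterministic methods that couples the two tolerances.

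Section 2 derives the upper bound. Section 3 constructs a nonsmooth adversary from an elliptic obstacle problem. Section 4 smooths it, proves the main result (Theorem 4.5) and compares the bounds. Section 5 states what remains open.

## 2. A trapping algorithm and its worst-case complexity

We make the following normalized assumptions.

**A.1:** The function $f$ is twice continuously differentiable, and $\nabla f$ and $\nabla^2f$ are 1-Lipschitz on $\mathbb R^n$.

**A.2:** $f(0)-\inf f\le1$.

An evaluation returns $f$, $\nabla f$ and $\nabla^2f$ at one point. Let $\mathcal N_n(\epsilon_g,\epsilon_H)$ be the least number of evaluations within which some deterministic algorithm evaluates a point satisfying (1.1), for every such $f$. Put

$$m=\min[n,7],\qquad \mathcal M=\max\left[\epsilon_H^{-(m-1)/2},\ \epsilon_g^{-(7-m)/3}\epsilon_H^{-(2m-5)/3}\right].$$

The algorithm adapts the trapping idea of [4,12]. Alternating between trapping and descent is taken from Zhou, Sugiyama and Suzuki [23], and Taylor models on the cuts appear in [20]. To control curvature we add summable quadratic penalties, as in the Borwein–Preiss variational principle [2].

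By A.1, Taylor models determine $f$ within $\tau$ on a piece of hyperplane of diameter $R$ after

$$O\big((1+R\tau^{-1/3})^{n-1}\big) \tag{2.1}$$

evaluations. This is how the approximate minimizations below are performed.

> **Algorithm 2.1.**
>
> **Step 0.** Parameters $0<a\le R$ are given. Set $R_j=2^{-j}R$, $a_j=2^{-j/2}a$ and $x=0$.
>
> **Step 1.** Let $Q_0=x+[-R,R]^n$. Find $y\in\partial Q_0$ with $f(y)\le\min_{\partial Q_0}f+aR^2/4$. If $f(y)\le f(x)-aR^2/2$, set $x=y$ and repeat this step. Otherwise set $y_0=x$, $\phi_0=f+a|\cdot-y_0|^2$ and $j=0$.
>
> **Step 2.** If $R_j\le a$, evaluate and return a minimizer over $y\in Q_j$ of $|\nabla f(y_j)+\nabla^2f(y_j)(y-y_j)|$.
>
> **Step 3.** Minimize $\phi_j$, within $a_jR_j^2/32$, over the points of $Q_j$ having a coordinate in $(R_j/4)\mathbb Z$. Let $y_{j+1}$ be the result or $y_j$, whichever has the smaller value of $\phi_j$.
>
> **Step 4.** Take a cell of this grid containing $y_{j+1}$, together with its $3^n-1$ neighbours. Let $Q_{j+1}$ be the intersection of their union with $Q_j$. Set $\phi_{j+1}=\phi_j+a_j|\cdot-y_{j+1}|^2$, increase $j$ by one and go to Step 2.

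**Lemma 2.1.** *The output satisfies $|\nabla f|\le CaR$ and $\lambda_{\min}(\nabla^2f)\ge-Ca$, where $C\ge1$ depends only on $n$. The number of evaluations is*

$$O\Big(\big(1+(aR^2)^{-1}\big)(R/a)^{(n-1)/3}+\log(2R/a)\Big).$$

**Proof.** We claim that $\phi_j(y_j)<\min_{\partial Q_j}\phi_j$. For $j=0$ this follows from the test in Step 1. The inequality persists on old faces, because $\phi_{j+1}\ge\phi_j$ and $\phi_{j+1}(y_{j+1})\le\phi_j(y_j)$. On new faces the added penalty is at least $a_jR_j^2/16$, which exceeds the error in Step 3.

Hence the final $\phi_j$ has a minimizer $y_*$ in the interior of $Q_j$. Since $\sum a_i=O(a)$, we have $|\nabla f(y_*)|=O(aR)$ and $\nabla^2f(y_*)\succeq-O(a)I$. The final box has diameter $O(a)$. On it the Hessian varies by $O(a)$, and the gradient model of Step 2 has error $O(a^2)$. This proves the first assertion.

Step 1 is executed at most $1+2/(aR^2)$ times, each at cost $O((R/a)^{(n-1)/3})$ by (2.1). Step 3 costs $O((2^{-j/2}R/a)^{(n-1)/3})$. Summing gives the count. □

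**Theorem 2.2.** *If $n\ge3$ and $\epsilon_H^2\le\epsilon_g\le1$, then $\mathcal N_n=O(\mathcal M)$. For all tolerances in $(0,1]$,*
$$\mathcal N_2=O(\max[\epsilon_g^{-1},\epsilon_H^{-1/2}]),\qquad \mathcal N_1=O(\log(2/(\epsilon_g\epsilon_H))).$$

**Proof.** For $n\ge3$ take $a=\epsilon_H/C$, with $R=\min[\epsilon_g/\epsilon_H,\epsilon_H^{-1/2}]$ if $n\le6$ and $R=a$ otherwise. For $n\le2$ take $a=\min[\epsilon_H,\epsilon_g^2]/C^2$ and $R=a^{-1/2}$. □

## 3. A nonsmooth example of slow convergence

We use a resisting oracle [15]. The algorithm chooses points $x_1,x_2,\dots$, and after each choice we lower the function away from the earlier points. A differential inequality prevents this from creating strict local minimizers.

Fix $n\ge3$ and $\eta\in(0,1/100]$. For large $D$ and $D^{1/3}\le r\le D$, set

$$p=m-1-\eta,\quad k=\lceil4/\eta\rceil,\quad K=D^\eta,\quad \delta=K^{25}\min[D,r^2]^{1-p/6},\quad T=\lfloor D/\delta\rfloor.$$

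Here $D$ is the total decrease available, $\delta$ is the decrease per evaluation, and $r$ is the gradient tolerance in units where the curvature tolerance is of order one. Note that $K^{25}\le\delta\le D$. Time indices never exceed $T$.

From now on, $c$ and $C$ are positive constants depending only on $n$ and $\eta$. A further constant $\gamma\in(0,1]$ will be fixed in Lemma 4.4, and no earlier constant depends on it. We always take $D$ large in terms of $n,\eta,\gamma$.

For a constant $\beta\in(0,1/n]$, fixed in Lemma 3.2, define

$$\mathcal G(u)=\lambda_{\min}(\nabla^2u)+\beta\Delta u-\frac{|\nabla u|}r,\qquad \mathcal F(u)=2\lambda_{\min}(\nabla^2u)+\beta\Delta u-\frac{3|\nabla u|}r.$$

Their second-order parts are concave versions of Brustad's dominative Laplacian [3]. Both operators are uniformly elliptic, concave and positively homogeneous, and hence superadditive. Inequalities for nonsmooth functions are understood in the viscosity sense. We use comparison, stability and Perron's method as in [9].

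We also use the following standard estimates. Consider, on the unit ball $B_1$, the equation
$$a\lambda_{\min}(\nabla^2u)+\beta\Delta u-|\xi+\vartheta\nabla u|=h,$$
with $a\in\{1,2\}$ and $0\le\vartheta\le C$. Put $E=|\xi|+\|h\|_\infty$.

* **E.1** [5,21]. For some $\varepsilon_0>0$, nonnegative supersolutions satisfy $\|u\|_{L^{\varepsilon_0}(B_{1/2})}\le C(\inf_{B_{1/2}}u+E)$. When $E=0$ this gives the strong minimum principle. Subsolutions satisfy $\sup_{B_{1/2}}u\le C(\|u_+\|_{L^{\varepsilon_0}(B_1)}+E)$.
* **E.2** [5,19]. A solution has Hölder norm at most $C(\|u\|_\infty+E)$ on $B_{1/2}$. If its boundary values have Hölder norm $M$, it has Hölder norm at most $C(M+E)$ on $\bar B_1$, possibly with a smaller exponent.
* **E.3** (Evans–Krylov theory, in the form of [18]). For small $\alpha_0>0$, solutions satisfy $\|u\|_{C^{2,\alpha_0}(B_{1/2})}\le C(\|u\|_\infty+|\xi|+\|h\|_{C^{\alpha_0}})$.

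We write $[u]_{B(x,R)}$ for $R^{\alpha_0}$ times the Hölder seminorm on $B(x,R)$. The exponent $\alpha_0$ may be decreased finitely many times.

With $A_j=K(\delta j)^{1/3}$, define

$$h_A(\tau)=\Big(1+\frac{\tau^2}{A^2}\Big)^{-p/2}\Big(1+\frac{\tau^2}{r^2}\Big)^{-1/2},\qquad \Gamma_A(x)=\int_{|x|}^\infty\tau h_A(\tau)\,d\tau,$$

$$V_t(x)=\sum_{s\le t}\frac{A_{t-s+1}^p}{|x-x_s|^p},\qquad W_t(x)=\sum_{s\le t}\Gamma_{A_{t-s+1}}(x-x_s),$$

$$\Psi_t=-\delta t+K^2W_t+V_{t-1}^k,\qquad\Psi_0=0.$$

Both $V_t$ and $\Psi_t+\delta t$ increase with $t$. Since $0\le-\tau h_A'\le(p+1)h_A$, we have

$$\Delta\Gamma_A\le-\eta h_A(|x|),\qquad|\nabla^2\Gamma_A|\le Ch_A(|x|). \tag{3.1}$$

**Lemma 3.1.** *If $V_{t-1}(z)\le1$, then $\Psi_t(z)<\Psi_{t-1}(z)$ and $\Delta\Psi_t(z)\le-cK^2h_{A_1}(|z-x_t|)$.*

**Proof.** Define $R_j\ge1$ by $R_j\min[R_j,r]=\delta j/K^3$. Then $R_j\ge K^{-3}\max[\sqrt{\delta j},\delta j/r]$. Since $3/2<p<6$,

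$$\sum_{j\le T}(A_j/R_j)^p\le\frac{K^{24}}\delta\int_0^D\min[\tau^{-p/6},r^p\tau^{-2p/3}]\,d\tau\le\frac CK.$$

Split the integral defining $\Gamma_{A_j}$ at $R_j$. Using $p\ge2-\eta$ and $r^\eta\le K$, we obtain

$$\Gamma_{A_j}(x)\le\frac{\delta j}{K^3}\Big(\min[1,(A_j/|x|)^p]+CK(A_j/R_j)^p\Big).$$

Also $\Gamma_{A_{j+1}}-\Gamma_{A_j}\le C\Gamma_{A_j}/j$. Summing gives $K^2(W_t-W_{t-1})(z)\le C\delta/K$, so that $\Psi_t(z)-\Psi_{t-1}(z)\le-\delta+C\delta/K+1<0$.

For $s<t$ we have $d_s=|z-x_s|\ge A_{t-s}$, and so $h_{A_{t-s+1}}(d_s)\ge cA_{t-s}^pd_s^{-p-1}$. By the Cauchy–Schwarz inequality, $\Delta(V_{t-1}^k)(z)\le C\sum_{s<t}A_{t-s}^pd_s^{-p-2}$. The second assertion now follows from (3.1). □

The next lemma is the central estimate. It says that a subsolution cannot touch $\Psi_t$ where $V_{t-1}$ is large, although the subsolution is unconstrained near the earlier points. The geometric reason is that, because $p<n-1$, most lines avoid the regions where $V_{t-1}$ is much larger.

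**Lemma 3.2.** *The following holds if $\beta$ is small enough. Let $\phi\in C^2(\mathbb R^n)$ satisfy $|\phi|\le2D$ and $\phi\le\Psi_t$, and let $\mathcal G(\phi)\ge-50$ on $\{V_{t-1}<K\}$. If $\phi(z)=\Psi_t(z)$, then $V_{t-1}(z)<1/10$.*

**Proof.** The constants in this proof do not depend on $\beta$. Take $z=0$. Write $V=V_{t-1}$, $W=W_t$, $\Psi=\Psi_t$, $v=V(0)$ and $d_s=|x_s|$, and suppose that $v\ge1/10$. From $v^k\le3D$ we get $v\le K^{1/2}$, and hence $d_s\ge K^{1/2}$ for $s<t$.

For any function $u$, let $u^\circ(y)=\frac12(u(y)+u(-y))-u(0)$. Put $\psi=\phi^\circ$, $V^*=v+V^\circ$ and $\mu=(\Delta\psi)_+$. Then $\psi\le\Psi^\circ$, and concavity of $\mathcal G$ gives

$$X(y,e):=\partial_{ee}\psi(y)+\beta\mu(y)+50\ge|\nabla\psi(y)|/r\qquad(V^*(y)<K/2,\ |e|=1). \tag{3.2}$$

As $p<n-1$, the mean over $e$ of $\operatorname{dist}(x,y+\mathbb Re)^{-p}$ equals $C|x-y|^{-p}$. By Markov's inequality, for every $y$,

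$$V^*\le\Lambda V^*(y)\text{ on }y+\mathbb Re,\quad\text{except for a fraction }C/\Lambda\text{ of the directions }e. \tag{3.3}$$

Fix $\Lambda$ large in terms of $n$ and $\eta$. Let $\mathcal C$ be the union of the lines through $0$ on which $V^*\le\Lambda v$.

The weights $\pi_s=A_{t-s}^pd_s^{-p}/v$, for $s<t$, sum to one. The function $\Pi(\tau)=\sum_{d_s<\tau}\pi_s$ satisfies $\Pi(1)=0$ and $\Pi(D^2)\ge1/2$. Given a small constant $\pi_0\le1/4$, the pigeonhole principle therefore provides a power of two $\rho\ge1$ with

$$\Pi(\rho)\le2\pi_0,\qquad\Pi(2\rho)\ge\pi_0,\qquad\Pi(2\rho)-\Pi(\rho)\ge c\pi_0/\log D. \tag{3.4}$$

Set $\alpha=1+\eta/2$ and $q=1+\eta$, so that $p<n-\alpha$ and $pq<n$. Let $\chi(\tau)=\min[(\rho/\tau)^\alpha,(\rho/\tau)^3]$. For a large constant $L$, define three measures **on $\mathcal C$** by

$$d\nu=\chi(|y|)\frac{dy}{|y|^n},\qquad d\nu_1=1_{|y|\le\rho}\,d\nu,\qquad d\nu_2=1_{\rho\le|y|\le L\rho}\frac{dy}{|y|^n}.$$

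*Step 1: the term $V^k$.* Let $g_s(y)=d_s^p|y-x_s|^{-p}$ and $\xi=V/v-1=\sum\pi_s(g_s-1)$. By scaling,

$$\int_{\mathbb R^n}(|g_s^\circ|+|g_s-1|^q)\frac{dy}{|y|^{n+\alpha}}=Cd_s^{-\alpha},\qquad\int_{\mathbb R^n}g_s^\circ\frac{dy}{|y|^{n+\alpha}}=-cd_s^{-\alpha}.$$

The sign comes from Riesz's formula $(-\Delta)^{\alpha/2}|x|^{-p}=c|x|^{-p-\alpha}$, in which $c>0$ for $0<p<n-\alpha$ [14]. For large $\Lambda$, restriction to $\mathcal C$ preserves half of this negative value. Since $g_s^\circ\ge-1$, it follows that $\int g_s^\circ\,d\nu_1\le-c(\rho/d_s)^\alpha+C$.

Put $\Sigma=\sum_{d_s<\rho}\pi_s(\rho/d_s)^\alpha$. Hölder's inequality, applied separately to the terms with $d_s<\rho$ and $d_s\ge\rho$, gives $\int|\xi|^qd\nu\le C\pi_0^{q-1}\Sigma+C$. On $\mathcal C$ the function $\xi$ is bounded, so $|(1+\xi)^k-1-k\xi|\le C|\xi|^q$ there. Fixing $\pi_0$ small, we obtain

$$\int(V^k)^\circ d\nu_1\le v^k(C-c\Sigma),\qquad\int|(V^k)^\circ|\,d\nu\le Cv^k(1+\Sigma).$$

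Next, (3.4) gives $V/v\le1-\pi_0+\xi'$, where
$$\xi'=\sum_{d_s<2\rho}\pi_sg_s+\sum_{d_s\ge2\rho}\pi_s(g_s-1)_+.$$
Scaling each term shows that $\int_{|y|\ge\rho}\xi'|y|^{-n}dy\le C$. On $\mathcal C$ we have $(V/v)^k\le1-\pi_0+C\xi'$. Hence $\int(V^k)^\circ d\nu_2\le v^k(C-c\log L)$, with constants independent of $L$. Fixing $L$ large yields

$$\int(V^k)^\circ d\nu_2\le0,\qquad\int(V^k)^\circ d(\nu_1+\nu_2)\le-c\int|(V^k)^\circ|\,d\nu. \tag{3.5}$$

*Step 2: the term $W$.* Consider one summand $\Gamma=\Gamma_A(\cdot-x_s)$. Write $d=d_s$ and $M_s(\tau)=\int_0^\tau\lambda h_A(\lambda+d)\,d\lambda$. On the sphere $|y|=\tau$, the mean of $\Gamma^\circ$ is at most $-cM_s(\tau)$, and its $L^q$ mean is at most $CM_s(\tau)$. There are three cases.

* For $\tau\le d/2$, both bounds follow from (3.1).
* For $d/2\le\tau\le4d$, the mean decreases with $\tau$ by superharmonicity. Moreover $|\Gamma(y)-\Gamma(0)|\le Cd^2h_A(d)(d/|y-x_s|)^{p-1}$, and $(p-1)q<n-1$.
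* For $\tau\ge4d$, the difference $\Gamma(0)-\Gamma(y)$ lies between $cM_s(\tau)$ and $CM_s(\tau)$ at every point of the sphere.

By Hölder's inequality, the negative mean survives restriction to $\mathcal C$ when $\Lambda$ is large. The sum $M=\sum_{s\le t}M_s$ increases, while $M(\tau)/\tau^2$ decreases. Therefore $\int W^\circ d\nu_1\le-c\int|W^\circ|\,d\nu$ and $\int W^\circ d\nu_2\le-cM(\rho)$. By (3.4), $M(\rho)\ge c\rho^2\min[1,r/\rho]/\log D$.

Let $\mathcal E=\int|\Psi^\circ|\,d\nu$. Combining these estimates with (3.5), we have

$$\int\psi\,d(\nu_1+\nu_2)\le-c\mathcal E,\qquad\int\psi\,d\nu_2\le-K\rho^2\min[1,r/\rho]. \tag{3.6}$$

*Step 3: a bound on $\mu$.* Let $I$ be the largest integer with $\Lambda^Iv\le K^{3/4}$, so that $I\ge c\log D$. Define
$$G_i=\{V^*\le\Lambda^iv\},\qquad J_i=\int_{G_i}\mu(y)\chi(|y|)|y|^{2-n}dy.$$

We first bound $J_I$ crudely. Within distance 2 of $G_I$ we have $V^*<K/2$, and thus $\Delta\psi\ge-50n$. Testing with a cutoff gives $\int_{B(y,1)}\mu\le CD$ for $y\in G_I$. On $B_2$ we have $\psi\le\Psi^\circ\le CD^2|y|^2$, so Green's formula gives $\int_{B_\tau}\mu\le CD^2\tau^n$ for $\tau\le1$. Hence $J_I\le CD^2\rho^2$.

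Now fix $1\le i<I$ and $\tau>0$. Call $(x,b)$ admissible if $x$ and $x\pm b$ lie in $\mathcal C\cap B_{5\tau}$ and $[x-b,x+b]\subset G_{i+1}$. Consider

$$Y=\iint_{\rm admissible}\int_{-1}^1(1-|\lambda|)\,|b|^2X(x+\lambda b,b/|b|)\,d\lambda\,dx\,db.$$

The second derivative in $X$ integrates in $\lambda$ to $\psi(x+b)+\psi(x-b)-2\psi(x)$. Thus

$$Y\le C\tau^n\int_{\mathcal C\cap B_{5\tau}}|\psi|+C\tau^{n+2}\int_{G_{i+1}\cap B_{5\tau}}(\beta\mu+1).$$

For a lower bound, note that the integrand is nonnegative by (3.2). Substitute $y=x+\lambda b$, and keep only $y\in G_i\cap B_\tau$, $\lambda\in[1/3,2/3]$ and $\tau\le|b|\le2\tau$. Apply (3.3) at $y$ and at $0$. For each such $y$ and $\lambda$, it shows that all but a fraction $C/\Lambda\le1/2$ of these $b$ are admissible.

The map $b\mapsto|b|^2X(y,b/|b|)$ is a nonnegative quadratic form with trace at least $\mu(y)$. Its integral over any half of the annulus is therefore at least $c\tau^{n+2}\mu(y)$. Consequently,

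$$\int_{G_i\cap B_\tau}\mu\le C\tau^{-2}\int_{\mathcal C\cap B_{5\tau}}|\psi|+C\tau^n+C\beta\int_{G_{i+1}\cap B_{5\tau}}\mu.$$

Multiply by $\tau^{1-n}\chi(\tau)$ and integrate in $\tau$. This gives $J_i\le C(\int|\psi|\,d\nu+\rho^2)+C\beta J_{i+1}$. For a small enough constant $\beta$ we have $(C\beta)^{I-1}\le D^{-2}$, and iteration yields

$$J_1\le C\Big(\int|\psi|\,d\nu+\rho^2\Big). \tag{3.7}$$

*Step 4: conclusion.* On $\mathcal C$, define $\omega(\tau e)=\int_0^\tau(\tau-\lambda)(\beta\mu(\lambda e)+50)\,d\lambda$. Since $\psi$ and its gradient vanish at $0$,

$$(\psi+\omega)(\tau e)=\int_0^\tau(\tau-\lambda)X(\lambda e,e)\,d\lambda\ge0. \tag{3.8}$$

As $\alpha>1$ and $\mathcal C\subset G_1$, Fubini's theorem gives $\int\omega\,d\nu\le C(\beta J_1+\rho^2)$. The first part of (3.6) and $\psi\ge-\omega$ give $\mathcal E\le C\int\omega\,d\nu$. Also $\int|\psi|\,d\nu\le\mathcal E+\int\omega\,d\nu$. With (3.7) and $\beta$ small, these inequalities imply
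$$\int(|\psi|+\omega)\,d\nu\le C\rho^2.$$

Finally, let $\tau\le L\rho$ and $2L\rho\le\tau'\le4L\rho$. By (3.2) and (3.8),
$$|\psi(\tau e)|\le r\int_0^{L\rho}X(\lambda e,e)\,d\lambda\le\frac r{L\rho}(\psi+\omega)(\tau'e).$$
The last two displays give $\int|\psi|\,d\nu_2\le C\rho^2\min[1,r/\rho]$. This contradicts (3.6) for large $K$. □

We now define the example. Let
$$S_t=\bigcup_{s<t}\bar B\big(x_s,(\delta(t-s)/\gamma)^{1/3}\big).$$
On the balls with twice these radii, $V_{t-1}>K$ and $\Psi_t>0$. Let $\Phi_t$ be the largest upper semicontinuous function below $\min[0,\Psi_t]$ that satisfies $\mathcal G(\Phi_t)\ge-40$ outside $S_t$.

Then $-\delta t\le\Phi_t\le0$, and $\Phi_t=0$ on $S_t$. Radial barriers give a Lipschitz bound at $S_t$. Comparing $\Phi_t$ with its translates, by maximality, then shows that it is Lipschitz everywhere; we need no bound on the constant. By Perron's argument, $\mathcal G(\Phi_t)=-40$ wherever $\Phi_t<\min[0,\Psi_t]$. Maximality also gives

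$$\Phi_t\ge\Phi_s-\delta(t-s)\qquad(s\le t). \tag{3.9}$$

Set $u_t=\min_{1\le j\le t}\Phi_j$. We measure the departure of a function from flatness by
$$\Omega(u;x,R)=\inf_{\ell\text{ affine}}\Big(\sup_{B(x,R)}|u-\ell|+R^2|\nabla\ell|/r\Big).$$

**Lemma 3.3.** *For $s\le t$:*

1. *$-D\le u_t\le0$ and $\mathcal G(u_t)\le0$ on $\mathbb R^n$.*
2. *$0\le u_s(y)-u_t(y)\le\gamma|y-x_s|^3$ for all $y$.*
3. *$\Omega(u_t;x_s,1)\ge2$.*
4. *For affine $\ell$ and $R\le10r$,*
$$[u_t-\ell]_{B(x,R)}\le C\Big(\sup_{B(x,2R)}|u_t-\ell|+R^2|\nabla\ell|/r+R^2+R^3\Big).$$

**Proof.** We first show that

$$\Phi_j(z)=\Psi_j(z)\quad\Longrightarrow\quad V_j(z)\le1. \tag{3.10}$$

The operator $\mathcal G$ is an infimum of linear operators with constant coefficients. Sufficiently fine mollifications of $\Phi_j$ therefore satisfy $\mathcal G\ge-40$ on $\{V_{j-1}<K\}$. Subtract $1-e^{-|y-z|^2}$ from them and shift by small constants. The resulting functions satisfy the hypotheses of Lemma 3.2, with contact points tending to $z$. Hence $V_{j-1}(z)\le1/10$.

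Now $V_j(z)\le4V_{j-1}(z)+(A_1/|z-x_j|)^p$. If $V_j(z)>1$, then $|z-x_j|\le2A_1\le2Kr$, and Lemma 3.1 gives $\Delta\Psi_j(z)\le-cK$. Then $\mathcal G(\Psi_j)(z)<-40$, which is impossible for a function touching $\Phi_j$ from above. This proves (3.10).

(1) By (3.10) and Lemma 3.1, $\mathcal G(\Phi_j)\le0$ wherever $\Phi_j=\Psi_j$. The same holds where $\Phi_j$ attains its maximum $0$. Elsewhere $\mathcal G(\Phi_j)=-40$. So each $\Phi_j$ is a supersolution, and so is their minimum.

(2) Let $j>s$. If $y\in S_j$, then $\Phi_j(y)=0\ge u_s(y)$. Otherwise $\delta(j-s)<\gamma|y-x_s|^3$, and (3.9) applies.

(3) Lemma 3.1 gives $u_t\le\Psi_1<0$. Let $z\in B(x_s,1)$, so that $V_t(z)>1$, and choose $j$ with $u_t(z)=\Phi_j(z)$. If $\Phi_j(z)=\Psi_j(z)$, then $V_j(z)\le1$ and so $j<t$. Lemma 3.1 would then give $\Phi_{j+1}(z)\le\Psi_{j+1}(z)<u_t(z)$, which is absurd. Thus $\mathcal G(u_t)\le-40$ on $B(x_s,1)$.

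If an affine $\ell$ witnessed $\Omega(u_t;x_s,1)<2$, a vertical shift of $\ell-4|y-x_s|^2$ would touch $u_t$ from below in this ball. That function has $\mathcal G\ge-26$, a contradiction.

(4) Suppose that $u_t\ge\ell$ on $B(x,8R)$, and let $y\in B(x,R)$. We prove that

$$\sup_{B(x,R)}(u_t-\ell)\le CM,\qquad M=(u_t-\ell)(y)+R^2|\nabla\ell|/r+R^2+R^3. \tag{3.11}$$

Choose $j$ with $u_t(y)=\Phi_j(y)$. By E.1, the $L^{\varepsilon_0}$ mean of $\Phi_j-\ell$ on $B(x,4R)$ is at most $CM$.

Suppose that a ball of $S_j$ with radius at least $R$ meets $B(x,2R)$. Then $\Phi_j$ vanishes on a ball of radius $R$ inside $B(x,4R)$. Hence $|\ell|\le CM$ on $B(x,4R)$, and (3.11) follows from $u_t\le0$.

Otherwise, let $i$ be the least index of a ball of $S_j$ meeting $B(x,2R)$, with $i=j$ if there is none. Then $S_i$ misses $B(x,2R)$, and $\Phi_i\le\Phi_j+R^3$ by (3.9). The subsolution estimate in E.1, applied to $\Phi_i-\ell$, gives (3.11) because $u_t\le\Phi_i$.

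Apply (3.11) on smaller balls, shifting $\ell$ until it touches $u_t$ from below. Each division of the radius by eight multiplies the oscillation of $u_t-\ell$ by at most $1-c$, up to the error terms in $M$. Iteration proves (4). □

## 4. Second-order complexity for arbitrary deterministic methods

It remains to smooth $u_t$ without changing earlier answers. Mollification alone will not do, because averaging can destroy negative curvature. We first make the differential inequality strict at a suitable local scale, and then regularize by solving an elliptic equation.

For any gradient and Hessian, $\mathcal G\le0$ implies $\lambda_{\min}\le|\nabla u|/r$. Since $\mathcal F=\mathcal G+\lambda_{\min}-2|\nabla u|/r$, it follows that

$$\mathcal G\le0\ \Longrightarrow\ \mathcal F\le0,\quad\text{with }\mathcal F=0\text{ only if }\nabla u=0\text{ and }\nabla^2u=0. \tag{4.1}$$

**Lemma 4.1.** *There is a constant $c_0\in(0,1]$ with the following property. Let $u=u_s$ and $R\ge1$, and suppose that*

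$$\Omega(u;x,2R)\ge R^3,\qquad\Omega(u;x,20R)\le2^{17}R^3. \tag{4.2}$$

*Let $P$ solve $\mathcal F(P)=-c_0R$ in $B(x,4R)$, with boundary values $u$. Then $P\le u-c_0R^3$ on $B(x,3R)$, and $\sup|u-P|+[u-P]_{B(x,4R)}\le CR^3$.*

**Proof.** Since $\Omega\le D$, we have $R\le D^{1/3}\le r$. Take $\ell$ attaining $\Omega(u;x,20R)$. Put $\tilde u(y)=R^{-3}(u-\ell)(x+Ry)$, and define $\tilde P$ likewise. The term $|\nabla u|/r$ becomes $|\xi+\vartheta\nabla\tilde u|$, where $\xi=\nabla\ell/(rR)$ is bounded and $\vartheta=R/r\le1$. Lemma 3.3(4) and E.2 bound the Hölder norms of $\tilde u$ and $\tilde P$ on $\bar B_4$, uniformly in $c_0$. This proves the last assertion.

Suppose that the first assertion fails along a sequence of instances with $c_0\to0$. Pass to limits of $\xi$ and $\vartheta$, and to uniform limits of $\tilde u$ and $\tilde P$. For the limiting operators, $\mathcal G(\tilde u)\le0$ and $\mathcal F(\tilde P)=0$. By E.3, $\tilde P$ is $C^2$ in $B_4$.

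By (4.1) and superadditivity, $\tilde u-\tilde P$ is a supersolution of an equation covered by E.1 with $E=0$. It vanishes on $\partial B_4$ and is nonpositive at an interior point. The strong minimum principle gives $\tilde u=\tilde P$. By (4.1), this function is affine and satisfies $\xi+\vartheta\nabla\tilde u=0$. Thus $\Omega(u;x,2R)/R^3\to0$, contradicting (4.2). □

Fix a time $t$. Consider pairs $Q=(y_Q,R)$ with $R\in\{1,2,4,\dots\}$ and $y_Q\in(R/\sqrt n)\mathbb Z^n$. For a large constant $L_1$, let $s(Q)$ be the first $s\le t$ with $|x_s-y_Q|\le L_1R$, or $t$ if there is none. Call $Q$ *marked* if $u_{s(Q)}$ satisfies (4.2) at $x=y_Q$, and let $P_Q$ be the corresponding solution. Thus the treatment of $Q$ is fixed permanently when an evaluation first comes near it.

For $\gamma$ small in terms of $L_1$, Lemma 3.3(2) gives

$$0\le u_{s(Q)}-u_t\le c_0R^3/2\quad\text{on }B(y_Q,20R). \tag{4.3}$$

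Let $\zeta(\tau)=(e^{-\lambda\tau^2}-e^{-36\lambda})_+$. For marked $Q$, put $\sigma_Q(y)=c_1R\,\zeta(|y-y_Q|/R)$. Choose the constant $\lambda$ so large that $\mathcal F(\sigma_Q)\ge0$ for $R\le|y-y_Q|<6R$. Then choose $c_1$ so that $\sigma_Q$ is 1-Lipschitz and $c_1^3<c_0/2$. On this annulus,

$$\mathcal F(\sigma_Q^3)\ge3\sigma_Q^2\mathcal F(\sigma_Q)+6\beta\sigma_Q|\nabla\sigma_Q|^2\ge c\sigma_Q. \tag{4.4}$$

Taking extrema over marked pairs, with $P_Q=+\infty$ outside $\bar B(y_Q,4R)$, define

$$\sigma_t=\max_Q\sigma_Q,\qquad w_t=\max[\sigma_t,\ c_1\zeta(1/2)/4],\qquad U_t=\min\big[u_t-\sigma_t^3,\ \min_QP_Q\big].$$

The family of marked pairs is locally finite, and $U_t$ is continuous because $P_Q\ge u_t$ on the boundary of its ball. The local scale $w_t$ is 1-Lipschitz and satisfies $c\le w_t\le D^{1/3}\le r$.

**Lemma 4.2.** *Let $s\le t$, $\bar w=w_s(x_s)$ and $\mathcal B=B(x_s,\bar w/2)$.*

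1. *On $\mathcal B$ we have $w_t=w_s$ and $|U_t-U_s|\le\gamma\bar w^3$.*
2. *$\mathcal F(U_t)\le0$ everywhere, and $\mathcal F(U_t)\le-c\bar w$ on $\mathcal B$.*
3. *$|U_t|\le CD$. For every $x$, with $w=w_t(x)$, there is an affine $\ell$ such that*
$$|\nabla\ell|\le Crw,\qquad|U_t-\ell|(y)\le C(w+|y-x|)^3\ \ \forall y,\qquad[U_t-\ell]_{B(x,w/2)}\le Cw^3.$$

**Proof.** Given $x$, suppose that some power of two $R\ge1$ satisfies $\Omega(u_t;x,R)\ge2R^3$, and take the largest. Choose $y_Q$ within $R/2$ of $x$. Then $B(x,R)\subset B(y_Q,2R)$ and $B(y_Q,20R)\subset B(x,32R)$. By (4.3), the pair $(y_Q,R)$ is marked, so $\sigma_t(x)\ge c_1\zeta(1/2)R$. It follows, whether or not such a power exists, that

$$\Omega(u_t;x,R)\le CR^3\qquad\text{for all }R\ge w_t(x). \tag{4.5}$$

With Lemma 3.3(3), it also follows that $w_s=\sigma_s$ on $\mathcal B$.

(1) Pairs with $|x_s-y_Q|\le L_1R$ have the same status and the same $P_Q$ at times $s$ and $t$. One of them attains $\sigma_s(x_s)=\bar w$, so $\sigma_s$ and $\sigma_t$ are at least $\bar w/2$ on $\mathcal B$. Any other pair that affects $\mathcal B$ has $R\le\bar w/(L_1-6)$. For large $L_1$, it lowers $u_s$ or $u_t$ by at most $CR^3\le(\bar w/2)^3$, and can be ignored. Now use Lemma 3.3(2).

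(2) We show that $\mathcal F(U_t)\le-c\sigma_t$ at each point $y$. If $U_t(y)=P_Q(y)$, then $y$ is interior to the ball of $P_Q$, and $\sigma_t(y)^3\le(u_t-P_Q)(y)\le CR^3$. The equation for $P_Q$ gives the claim.

Otherwise $U_t(y)=u_t(y)-\sigma_t(y)^3$. If $\sigma_t(y)=0$, use (4.1). If $\sigma_t(y)=\sigma_Q(y)>0$, then $|y-y_Q|\ge3R$, since Lemma 4.1 and (4.3) give $P_Q<u_t-\sigma_Q^3$ on $B(y_Q,3R)$. The function $u_t-\sigma_Q^3$ touches $U_t$ from above at $y$. Superadditivity, (4.1) and (4.4) give the claim.

(3) On $\bar B(y_Q,4R)$ we have $\sigma_t\ge cR$. Hence $0\le u_t-U_t\le Cw_t^3$. Take $\ell$ from (4.5) at radius $w$, and compare the affine approximations at the radii $2^jw$. This gives all the bounds except the last.

For the last, write $u_t-U_t=\max[\sigma_t^3,\max_Q(u_t-P_Q)_+]$. A term $(u_t-P_Q)_+$ can attain this maximum in $B(x,w/2)$ only if $R$ is comparable to $w$. Such a term vanishes on the boundary of its ball, and its seminorm is at most $Cw^3$ by Lemmas 4.1 and 3.3(4). The same bound holds for $\sigma_t^3$ and for $u_t-\ell$. □

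For a large constant $\kappa$, let $F_t$ be the unique bounded solution of

$$\mathcal F(F_t)=\kappa w_t^{-2}(F_t-U_t)\quad\text{on }\mathbb R^n. \tag{4.6}$$

Denote its second-order Taylor polynomial at $x$ by $\mathcal T_{t,x}$.

**Lemma 4.3.** *With the notation of Lemma 4.2, and with constants independent of $\kappa$:*

1. *$0\le U_t-F_t\le Cw_t^3$, and $|F_t-\mathcal T_{t,x}|(y)\le C\kappa^2w^{1-\alpha_0}|y-x|^{2+\alpha_0}$ for $|y-x|\le w/8$.*
2. *$\mathcal F(F_t)(x_s)\le-c\bar w$.*
3. *$|F_t-F_s|\le(\gamma+Ce^{-c\sqrt\kappa})\bar w^3$ on $B(x_s,\bar w/4)$.*

**Proof.** (1) Comparison gives $F_t\le U_t$. Let $\varrho(y)=(w^2+|y-x|^2)^{1/2}$, so that $|U_t-\ell|\le C_1\varrho^3$ by Lemma 4.2(3). The function $\ell-2C_1\varrho^3$ has $\mathcal F\ge-C(\varrho+\varrho^2/r)$. Since $w_t\le\min[2\varrho,r]$, we also have $\varrho^3/w_t^2\ge c(\varrho+\varrho^2/r)$. This function is therefore a subsolution of (4.6) for large $\kappa$. It tends to $-\infty$, so it lies below $F_t$. Evaluating at $x$ gives the first bound.

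Now E.2 gives $[F_t-\ell]_{B(x,w/4)}\le C\kappa w^3$. The right side of (4.6) thus has scaled Hölder norm at most $C\kappa^2w$ on this ball. The Taylor bound follows from E.3.

(2) On $\mathcal B$, the nonnegative function $Z=U_t-F_t$ satisfies $\mathcal F(Z)\le-c\bar w+4\kappa Z/\bar w^2$. For a small constant $c'$, comparison gives
$$Z(y)\ge\frac{c'\bar w}\kappa\Big(\frac{\bar w^2}4-|y-x_s|^2\Big).$$
Insert the value at $x_s$ into (4.6).

(3) On $\mathcal B$, the difference $d=F_t-F_s$ satisfies $|d|\le C\bar w^3$ and $\mathcal Ld=\kappa w_t^{-2}(d-U_t+U_s)$. Here $\mathcal L$ is linear and uniformly elliptic, with drift at most $3/\bar w$. For small $c$, the maximum principle gives
$$|d(y)|\le\gamma\bar w^3+C\bar w^3\,\frac{\cosh(c\sqrt\kappa\,|y-x_s|/\bar w)}{\cosh(c\sqrt\kappa/2)}.\qquad\square$$

**Lemma 4.4.** *There are smooth functions $f_t$, each depending only on $x_1,\dots,x_t$, such that for $s\le t\le T$:*

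1. *$f_t=f_s$ in a neighbourhood of $x_s$.*
2. *$|\nabla^jf_t|\le CD^{1-j/3}$ on $\mathbb R^n$ for $0\le j\le3$.*
3. *$\lambda_{\min}(\nabla^2f_t(x_s))<-c$ or $|\nabla f_t(x_s)|>cr$.*

**Proof.** Let $\theta=\kappa^{-3/\alpha_0}$. Consider all balls $\bar B(y_i,R_i)$ such that, for some integer $j$,
$$R_i=\theta2^j,\qquad y_i\in(R_i/\sqrt n)\mathbb Z^n,\qquad2^j\le w_t(y_i)<2^{j+2}.$$
The concentric balls of half the radius cover $\mathbb R^n$. The overlap is bounded, and intersecting balls have comparable radii. Normalizing rescaled copies of a fixed bump function gives a subordinate partition of unity with $|\nabla^j\varphi_i|\le CR_i^{-j}$ for $j\le3$.

Let $s(i)$ be the first $s\le t$ with $x_s\in\bar B(y_i,R_i)$, or $t$ if there is none. Define
$$f_t=\sum_i\varphi_i\,\mathcal T_{s(i),y_i}.$$
By Lemma 4.2(1), the balls containing $x_s$ are the same at times $s$ and $t$. So are their indices $s(i)$. This proves (1).

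Fix $x$ and put $w=w_t(x)$. If the $i$th ball contains $x$, then parts 1 and 3 of Lemma 4.3 give
$$|\mathcal T_{s(i),y_i}-\mathcal T_{t,x}|\le C\varepsilon\theta^2w^3\ \text{ on }B(x,\theta w),\qquad\varepsilon=\kappa^{-1}+\theta^{-2}(\gamma+e^{-c\sqrt\kappa}).$$
These differences are quadratic polynomials. Therefore

$$|\nabla^j(f_t-\mathcal T_{t,x})(x)|\le C\varepsilon\theta^{2-j}w^{3-j}\qquad(0\le j\le3). \tag{4.7}$$

Fix $\kappa$ large and then $\gamma$ small, so that $\varepsilon$ is small and (4.3) holds. Since $c\le\bar w\le r$, Lemma 4.3(2) and (4.7) give $\mathcal F(f_t)(x_s)\le-c$. As $\mathcal F\ge(2+n\beta)\lambda_{\min}-3|\nabla f_t|/r$, this proves (3).

Finally, (4.7) gives $|f_t|\le CD$ and $|\nabla^3f_t|\le C$. The intermediate bounds in (2) follow by interpolation. □

We can now prove the main result.

**Theorem 4.5.** *Let $n\ge3$, $m=\min[n,7]$ and $\eta'>0$. There are positive constants $c(n,\eta')$ and $C(n)$ such that, whenever $0<\epsilon_H\le\epsilon_g\le1$,*

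$$c\,\epsilon_H^{\eta'}\mathcal M\le\mathcal N_n(\epsilon_g,\epsilon_H)\le C\mathcal M,\qquad\mathcal M=\max\left[\epsilon_H^{-\frac{m-1}2},\ \epsilon_g^{-\frac{7-m}3}\epsilon_H^{-\frac{2m-5}3}\right].$$

*If the gradient condition is dropped from (1.1), the same bounds hold with $\mathcal M=\epsilon_H^{-(m-1)/2}$. The lower bounds remain valid if each evaluation returns derivatives of all orders.*

**Proof.** The upper bounds follow from Theorem 2.2. For the lower bounds we may assume that $\epsilon_H$ is small.

Put $\hat f_t(x)=f_t(D^{1/3}x)/(C'D)$. By Lemma 4.4(2), a large constant $C'$ ensures that $\hat f_t$ satisfies A.1, A.2 and $|\nabla\hat f_t|\le1$. Given a deterministic algorithm, write its $t$th evaluation point as $D^{-1/3}x_t$, and answer using $\hat f_t$. By Lemma 4.4(1), all $T$ answers are those of the single function $\hat f_T$.

By Lemma 4.4(3), there is a constant $c'>0$ such that, at each of these points,
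$$\lambda_{\min}(\nabla^2\hat f_T)<-c'D^{-1/3}\quad\text{or}\quad|\nabla\hat f_T|>c'rD^{-2/3}.$$
Choose $D=(c'/\epsilon_H)^3$ and $r=D^{1/3}\epsilon_g/\epsilon_H$. Then $D^{1/3}\le r\le D$, and (1.1) fails at all $T$ points. Moreover,
$$T\ge\tfrac12K^{-26}D\min[D,r^2]^{-(7-m)/6}\ge c\,\epsilon_H^{78\eta}\mathcal M.$$
It suffices to take $\eta\le\eta'/78$. When $\epsilon_g=1$, the gradient condition holds everywhere, so it is the curvature condition that fails at every point. □

We finally compare these bounds with the costs of the separate conditions, still for $\epsilon_H\le\epsilon_g$.

* If $3\le n\le6$ and $\epsilon_g=\epsilon_H^b$ with $1/2<b\le1$, the mixed term dominates. It exceeds the bound for curvature alone by the factor $(\sqrt{\epsilon_H}/\epsilon_g)^{(7-n)/3}$. It exceeds the bound $\epsilon_g^{-3/2}$ for the gradient alone by the factor $(\epsilon_g/\epsilon_H^2)^{(2n-5)/6}$. The joint problem is thus polynomially harder than the two separate problems combined.
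* If $\epsilon_g\ge\sqrt{\epsilon_H}$, imposing the gradient condition does not change the exponent.
* If $n\ge7$, the $O(\epsilon_H^{-3})$ bounds of [7] have the optimal exponent among all deterministic methods. If $n\le6$, Algorithm 2.1 improves on them by a power of $\epsilon_H$.

For equal tolerances, the remaining dimensions are also settled. Theorem 2.2 gives exponent $0$ for $n=1$ and, together with [13], exponent $1$ for $n=2$.

## 5. Summary and perspectives

We have determined the deterministic complexity exponents of (1.1) for every fixed $n\ge3$ and $\epsilon_H\le\epsilon_g$. The two tolerances interact in dimensions three to six, and seven is the first dimension in which the exponent 3 is unavoidable.

The result has three limitations. First, the lower bound loses an arbitrarily small power of $\epsilon_H$, as do the examples of [7]. Second, for $\epsilon_H^2<\epsilon_g<\epsilon_H$ and $3\le n\le6$, we have not shown that the upper bound of Theorem 2.2 is sharp, because the smoothing argument needs $D^{1/3}\le r$. Third, the lower bound does not cover randomized methods, which are known to be faster for first-order points in low dimension [17].

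## References

[1] Y. Arjevani, Y. Carmon, J.C. Duchi, D.J. Foster, A. Sekhari, K. Sridharan, Second-order information in non-convex stochastic optimization: power and limitations, COLT, 2020.

[2] J.M. Borwein, D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, Trans. Amer. Math. Soc. 303 (1987).

[3] K.K. Brustad, Superposition of $p$-superharmonic functions, Adv. Calc. Var. 13 (2020).

[4] S. Bubeck, D. Mikulincer, How to trap a gradient flow, COLT, 2020.

[5] L.A. Caffarelli, X. Cabré, Fully Nonlinear Elliptic Equations, AMS, 1995.

[6] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020).

[7] C. Cartis, N.I.M. Gould, Ph.L. Toint, Complexity bounds for second-order optimality in unconstrained optimization, J. Complexity 28 (2012).

[8] Q. Chen et al., Matching complexity for second-order stationary point with sample reuse, arXiv:2610.16832.

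[9] M.G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992).

[10] F.E. Curtis, Z. Lubberts, D.P. Robinson, Concise complexity analyses for trust region methods, Optim. Lett. 12 (2018).

[11] S. Gratton, C.W. Royer, L.N. Vicente, A decoupled first/second-order steps technique for nonconvex nonlinear unconstrained optimization with improved complexity bounds, Math. Program. 179 (2020).

[12] A. Hollender, M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, COLT, 2023; arXiv:2310.09157.

[13] A. Kontogiannis et al., The computational complexity of finding second-order stationary points, ICML, 2024.

[14] N.S. Landkof, Foundations of Modern Potential Theory, Springer, 1972.

[15] A.S. Nemirovski, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

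[16] Yu. Nesterov, B.T. Polyak, Cubic regularization of Newton method and its global performance, Math. Program. 108 (2006).

[17] W. Ou, A. Paudice, X. Wang, Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization, arXiv:2612.42959.

[18] M.V. Safonov, On the classical solution of nonlinear elliptic equations of second order, Math. USSR-Izv. 33 (1989).

[19] B. Sirakov, Solvability of uniformly elliptic fully nonlinear PDE, Arch. Ration. Mech. Anal. 195 (2010).

[20] Y. Sun, C. Bao, Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle, arXiv:2612.44190.

[21] N.S. Trudinger, Comparison principles and pointwise estimates for viscosity solutions of nonlinear elliptic equations, Rev. Mat. Iberoamericana 4 (1988).

[22] S.A. Vavasis, Black-box complexity of local minimization, SIAM J. Optim. 3 (1993).

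[23] H. Zhou, M. Sugiyama, T. Suzuki, Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds, arXiv:2610.02791.
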